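# Shifts Add Up: A Product Law and an Arcsine Law for Learning Invariant Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Empirical Risk Minimization (ERM) moves toward the invariant predictor as the shift in its training domains grows. Zheng and Teng observed this in a linear example, where a domain with noise level $c$ leaves weight $b/(b+c)$ on the spurious feature. We determine what shift is worth to the best possible learner, in a model with arbitrary nonlinear mechanisms, hidden confounding and feature mixing. First, for any known noise laws, sample sizes and VC dimension $D$, ERM with signed domain weights is minimax optimal up to a constant. Second, for Gaussian noise levels $c_1,\dots,c_E$ and unlimited data, the optimal error is $\prod_j b/(b+2c_j)$ up to a logarithmic factor, while ordinary ERM stops at order $b/(b+\max_j c_j)$. Third, with $n$ samples and levels at most $c$, the optimal error is $(D/n)^\theta$ up to a logarithmic factor, where $\theta=\frac1\pi\arcsin\frac{c}{b+c}$. For large levels, a product bound holds even when the levels are unknown.

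## 1 Introduction

Invariant prediction seeks a rule that remains valid when the mechanisms generating the features change (Peters et al. 2016; Arjovsky et al. 2019). Many algorithms have been designed for it, yet well-tuned ERM often does as well (Gulrajani and Lopez-Paz 2021). This suggests that the training domains set a limit that no algorithm can pass. What is that limit, and does ERM reach it?

One line of work counts the domains (Wang, Wu and Zhang 2024; Dwork et al. 2025). Zheng and Teng (2026) argue instead that the size of the shift is decisive, and that more domains help because they bring more shift. They support this with a linear example and experiments. Their general conclusion about invariant prediction is stated without proof. They also leave open the roles of sample size, VC dimension, confounding and unknown shift levels.

We resolve these questions for the kind of shift in their example, a change in the law of some noise variables, with no structural assumption on how the noise acts. Our contributions are as follows.

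- **An optimal learner.** For every collection of noise laws and sample sizes, ERM with signed domain weights attains the minimax error up to a constant (Theorem 1).
- **A product law.** Each domain contributes a factor of order $b/(b+c_j)$. Ordinary ERM averages these factors, and the optimal learner multiplies them (Proposition 2, Theorem 2). Invariant prediction is learnable exactly when $\sum_j c_j=\infty$, whereas ordinary ERM needs $\sup_j c_j=\infty$.
- **An arcsine law.** The largest available shift determines the exponent of the learning rate, which we compute exactly (Theorem 3).
- **Unknown levels.** For large shifts, weights computed from the data already give a product bound (Theorem 4).

## 2 Analytical Findings

### 2.1 Preliminaries

**Domains.** Training domain $j\in\{1,\dots,E\}$ has law $P_j$ and supplies $n_j$ samples $(X_i^j,Y_i^j)$. All samples are independent. All spaces are standard Borel, and hypothesis classes satisfy the usual measurability conditions.

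**Signed ERM.** Given a class $\mathcal H$ of $\{-1,1\}$-valued classifiers, a set $\Omega$ of inputs and weights $a\in\mathbb R^E$, signed ERM minimizes

$$
\hat L_a(h)=\sum_{j}\frac{a_j}{n_j}\sum_{i=1}^{n_j}\mathbf 1\{X_i^j\in\Omega,\ h(X_i^j)\ne Y_i^j\}
$$

over $\mathcal H$. Ordinary ERM is the case of nonnegative weights, not all zero.

### 2.2 Deductive Analysis

**Example 1** (Zheng and Teng 2026). Let $y=\gamma z_1+\varepsilon_1$ and $z_2=y+\varepsilon_2$, where $z_1,\varepsilon_1,\varepsilon_2$ are independent centered Gaussians. The variance of $\varepsilon_1$ is $b$. In domain $j$, both $z_1$ and $\varepsilon_2$ have variance $c_j$. Least squares on $(z_1,z_2)$ in that domain gives

$$
\omega_j=\Big(\gamma\frac{c_j}{b+c_j},\ \frac{b}{b+c_j}\Big),
$$

and the invariant predictor is $(\gamma,0)$.

A convex combination of the $\omega_j$ has spurious weight at least $b/(b+\max_j c_j)$. Now let the $c_j$ be distinct, and use the signed weights $\alpha_j=\prod_{i\ne j}c_j/(c_j-c_i)$. They sum to one, and

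$$
\sum_j\alpha_j\frac{b}{b+c_j}=\prod_j\frac{b}{b+c_j}.\tag{1}
$$

Indeed, the $\alpha_j$ are the Lagrange weights at $0$ for the nodes $\lambda_j=b/c_j$. Let $P$ be the polynomial of degree below $E$ that interpolates $1/(1+\lambda)$ at these nodes. Then $1-(1+\lambda)P(\lambda)=\prod_j(\lambda_j-\lambda)/(\lambda_j+1)$, because the two sides agree at the nodes and at $-1$. Setting $\lambda=0$ gives (1).

Extrapolating to infinite shift therefore turns an average into a product. We next show that this needs no linearity, and that a product is the best possible.

## 3 Theoretical Findings

All proofs are in the Appendix.

**Assumption 1 (Noise shift).** There are a latent variable $U$ and a measurable map $G$, both unknown and common to all domains, such that in domain $j$

$$
(X,Y)=G(U,\xi),\qquad \xi\sim q_j,\qquad \xi\perp U.
$$

Here $q_j$ is a density on $\mathbb R^k$. Neither $U$ nor $\xi$ is observed.

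**Assumption 2 (Window).** Predictions are wanted on a known set $\Omega$ of inputs. Let $p(\xi)$ be the probability, over $U$, that $X\in\Omega$ when the noise equals $\xi$. For constants $b>0$ and $M\ge1$,

$$
p(\xi)\le Me^{-|\xi|^2/(2b)},\qquad v:=\int p(\xi)\,d\xi\ \ge\ \frac{(2\pi b)^{k/2}}{M}.
$$

**Remarks.** (a) The first condition says that very large noise pushes the input out of the window. The second says that the window is not negligible. (b) Example 1 satisfies both assumptions for some $M$, with $\xi=(z_1,\varepsilon_2)$, any bounded open nonempty window, and any $b>\operatorname{Var}\varepsilon_1$.

The target is the domain with infinite shift,

$$
P^*(T)=\frac1v\int \mathbb P_U\big(G(U,\xi)\in T,\ X\in\Omega\big)\,d\xi .
$$

Its conditional law of $Y$ given $X$ is the invariant predictor, in the following sense.

**Proposition 1.** *If $\xi\sim\mathcal N(0,cI)$, the law of $(X,Y)$ given $X\in\Omega$ tends to $P^*$ in total variation as $c\to\infty$.*

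*Suppose also that $(X,Y)$ is a function of $(U,Z)$, where*

$$
Z_l=V_l(U,Z_1,\dots,Z_{l-1})+\xi_l,\qquad l=1,\dots,k,
$$

*for arbitrary measurable $V_l$. Then $P^*$ is obtained by drawing $Z$ from Lebesgue measure, independently of $U$, and conditioning on $X\in\Omega$. In particular, for any measurable injection $g$:*

1. *If $X=g(S,Z)$ and $(S,Y)$ is a function of $U$, then $P^*(Y\mid X)=P(Y\mid S)$.*
2. *If $X=g(Z)$ and $Y=f(Z,U)$, then $P^*(Y\mid X=g(z))$ is the law of $f(z,U)$.*

**Remarks.** (a) Case 1 is the oracle that sees the stable content $S$ and ignores the style $Z$. (b) Case 2 is the law of $Y$ under the intervention $do(Z=z)$. If $Y=f(Z)+\varepsilon$ with centered $\varepsilon=\varepsilon(U)$, then $\mathbb E^*[Y\mid X]=f(Z)$. This holds even when $\varepsilon$ is confounded with $Z$ and some features descend from $Y$.

From now on $Y\in\{-1,1\}$, and $\mathcal H$ has VC dimension at most $D$, with $D\ge1$. The error of a classifier is

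$$
\operatorname{err}(h)=P^*(h(X)\ne Y)-\inf_{h'\in\mathcal H}P^*(h'(X)\ne Y).
$$

Let $\zeta\sim\mathcal N(0,bI_k)$, $w_j=(2\pi b)^{k/2}q_j$ and $\bar w_j=\mathbb E\,w_j(\zeta)$. Define

$$
\Delta=\min_{a\in\mathbb R^E}\Bigg\{\mathbb E\Big|1-\sum_j a_jw_j(\zeta)\Big|+\Big(D\sum_j\frac{a_j^2\bar w_j}{n_j}\Big)^{1/2}\Bigg\}.\tag{2}
$$

This convex program involves neither $G$ nor the law of $U$.

**Theorem 1 (Signed ERM is minimax optimal).** *Fix any densities $q_j$ and sample sizes $n_j$.*

1. *Under Assumptions 1 and 2, signed ERM with the weights minimizing (2) satisfies $\mathbb E\operatorname{err}(\hat h)\le CM^2\Delta$, where $C$ is an absolute constant.*
2. *Let $M\ge6^k$. There are a window and a class of VC dimension $D$ such that every learner, proper or not, has $\mathbb E\operatorname{err}(\hat h)\ge\Delta/35$ on some model satisfying both assumptions.*

**Remarks.** (a) In the models of part 2, $Z$ is observed and $\mathcal H$ contains the Bayes classifier of $P^*$. They also have a representation $\Phi$ such that $P(Y\mid\Phi(X))$ is the same under every noise law and equals $P^*(Y\mid X)$. So the lower bound holds even under exact invariance. (b) If the Bayes classifier $h^*$ of $P^*$ lies in $\mathcal H$ and has Massart margin $m$, then $P^*(\hat h\ne h^*)\le\operatorname{err}(\hat h)/m$.

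We now evaluate $\Delta$ for the shifts of Example 1.

**Assumption 3 (Gaussian levels).** We have $k\ge2$ and $q_j=\mathcal N(0,c_jI_k)$, with distinct $c_j>0$.

**Remarks.** (a) Covariances $c_j\Sigma$ with an unknown common $\Sigma$ are included, since $\Sigma^{1/2}$ can be absorbed into $G$. (b) Domains with equal levels can be merged.

**Proposition 2 (Ordinary ERM).** *Let Assumptions 1–3 hold, with unlimited data. For nonnegative weights $a$, let $\alpha_j\propto a_jc_j^{-k/2}$ sum to one. Then*

$$
\operatorname{err}(\hat h)\le kM^2\sum_j\alpha_j\frac b{b+c_j}.
$$

*If $M\ge6^k$, there are a model and a class of two classifiers on which every choice of nonnegative weights has error at least $2^{-k/2-3}\,b/(b+\max_jc_j)$.*

**Remarks.** (a) The upper bound proves that large shift makes ERM nearly invariant, with the factor of Example 1 and without linearity. (b) The lower bound also applies to minimizing the worst training risk.

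Define the **total shift** by

$$
A=\sum_j\log\Big(1+\frac{2c_j}b\Big),\qquad\text{so that}\qquad e^{-A}=\prod_j\frac b{b+2c_j}.
$$

As all $n_j\to\infty$, the value $\Delta$ decreases to a limit $\Delta_\infty$.

**Theorem 2 (Product law).** *Under Assumption 3, there are constants $\kappa,C>0$, depending only on $k$, such that*

$$
\kappa\prod_j\frac b{b+2c_j}\ \le\ \Delta_\infty\ \le\ C(1+A)^{(k-1)/2}\prod_j\frac b{b+2c_j}.
$$

**Remarks.** (a) With unlimited data, the number and sizes of the shifts matter only through $A$, up to the factor $(1+A)^{(k-1)/2}$. A few large shifts and many small ones are interchangeable. (b) With levels at most $c$, the number of domains necessary and sufficient for error $\epsilon$ is $(1+o(1))\log(1/\epsilon)/\log(1+2c/b)$ as $\epsilon\to0$.

**Theorem 3 (Arcsine law).** *Let $c>0$ and $n\ge600D$, and put*

$$
\theta=\frac1\pi\arcsin\frac c{b+c}.
$$

1. *Every design satisfying Assumption 3 with $\max_jc_j\le c$ and $\sum_jn_j\le n$ has $\Delta\ge\kappa(D/n)^\theta$, where $\kappa>0$ depends only on $k$.*
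2. *An explicit such design, with at most $\log^{3/2}(n/D)$ domains, has $\Delta\le C\log^{k/2}(n/D)\,(D/n)^\theta$, where $C$ depends only on $k$ and $c/b$.*

**Remarks.** (a) By Theorem 1, error $\epsilon$ costs $D\epsilon^{-1/\theta}$ samples, up to logarithms. (b) Any positive shift gives a polynomial rate. The exponent does not depend on $k$, and it rises to the usual value $1/2$ as $c\to\infty$. (c) No number of domains improves the exponent. (d) The argument $c/(b+c)$ is the fraction of the invariant coefficient that ERM keeps in Example 1.

**Theorem 4 (Unknown levels).** *Let Assumptions 1–3 hold with all $c_j\ge Kb$, where $K=80M^22^{k/2}$. Define*

$$
u_j=P_j(X\in\Omega)^{2/k},\qquad \alpha_j=\prod_{i\ne j}\frac{u_i}{u_i-u_j}.
$$

*Then the $u_j$ are distinct, and every event $T$ satisfies*

$$
\Big|\sum_j\alpha_jP_j(T\mid X\in\Omega)-P^*(T)\Big|\le2\prod_j\frac{Kb}{c_j}.
$$

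**Remarks.** (a) The weights use only $k$ and the fraction of each domain that falls in the window. They do not use $b$, $M$ or the $c_j$. (b) Signed ERM with empirical estimates of $a_j=\alpha_j/P_j(X\in\Omega)$ therefore has limiting error at most $4\prod_j(Kb/c_j)$.

**Limitations of the theorems.** (a) The guarantees concern the window, and $M$ can be exponential in $k$. (b) Theorems 1–3 take $b$ and the noise laws as known. Theorem 4 does not, but it needs large levels and gives no finite-sample rate. (c) The closed forms cover a one-parameter family of shifts and have logarithmic gaps. (d) The lower bounds are worst-case. Further structure, such as linearity, can allow exact recovery from two domains.

**Corollary 1.** *Consider an infinite sequence of domains satisfying Assumption 3, with $M\ge6^k$. The worst-case error can be made arbitrarily small, by using enough domains and samples, if and only if $\sum_jc_j=\infty$. Ordinary ERM with unlimited data can achieve this if and only if $\sup_jc_j=\infty$.*

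## 4 Numerical Illustration

We report no experiments. The table evaluates our formulas, without their constant and logarithmic factors, at $b=1$ and the two sets of levels used by Zheng and Teng.

| Levels | Ordinary ERM: $b/(b+\max_j c_j)$ | Optimal: $e^{-A}$ | Exponent $\theta$ at $c=\max_jc_j$ |
|---|---|---|---|
| $1,2,3$ | $1/4$ | $1/105$ | $0.270$ |
| $1,\dots,30$ | $1/31$ | $5.6\times10^{-43}$ | $0.419$ |

With thirty domains, the product is negligible. The optimal learner is then limited by its samples, while ordinary ERM keeps a bias that no sample size removes.

## 5 Related Works

**Learning Methods.** Negative domain weights appear in risk extrapolation (Krueger et al. 2021), the Causal Dantzig (Rothenhäusler et al. 2019), NegDRO (Wang, Hu, Bühlmann and Guo 2024) and causal regularization (Berarducci et al. 2026). Their causal guarantees mainly concern linear structural models. Nonlinear IRM can fail (Rosenfeld et al. 2021). Nonlinear identification from a few domains is known under structural restrictions such as monotonicity or invertibility (Torgovitsky 2015; Holovchak et al. 2025; Montagna and Locatello 2026). We impose none, and we obtain matching upper and lower bounds. Our target is the interventional predictor of Subbaswamy et al. (2019). Reaching it through infinite shift resembles identification at infinity (Chamberlain 1986). SIMEX (Cook and Stefanski 1994) also extrapolates over noise levels, but toward zero noise.

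**Theoretical Bounds.** Wang, Wu and Zhang (2024) and Dwork et al. (2025) bound the number of randomly drawn domains needed for generalization. Our target lies outside the range of the training domains. We do not use the Fano-based bounds of Zheng and Teng.

Our tools have earlier sources. The duality in Theorem 1 follows the theory of linear functional estimation (Donoho and Liu 1991; Juditsky and Nemirovski 2009; Polyanskiy and Wu 2019). The product comes from the Müntz–Szász theorem (Borwein and Erdélyi 1995). The arcsine is a harmonic measure, and the same form of exponent governs the extrapolation of completely monotone functions (Brown and Grabovsky 2024). Lemma 4 adapts sinc interpolation with a Gaussian multiplier (Schmeisser and Stenger 2007). What is new here is the two-sided reduction of invariant learning to these approximation problems, and the resulting learning laws.

## 6 Conclusion

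For noise shifts, the training domains determine how well invariant prediction can be learned. Their total shift sets the error with unlimited data, and the largest available shift sets the best exponent of the learning rate. Ordinary ERM can do no better than its most shifted domain, while signed weights attain the optimum. Sharp rates for unknown, multi-parameter shifts remain open.

## References

- Arjovsky, Bottou, Gulrajani and Lopez-Paz (2019). Invariant risk minimization. arXiv:1907.02893.
- Berarducci, Lembo, Vinciotti and Wit (2026). Causal regularization for robust prediction. arXiv:2611.18814.
- Borwein and Erdélyi (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Brown and Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. *SIAM J. Math. Anal.*
- Chamberlain (1986). Asymptotic efficiency in semi-parametric models with censoring. *J. Econometrics*.
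- Cook and Stefanski (1994). Simulation-extrapolation estimation in parametric measurement error models. *JASA*.
- Donoho and Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.*
- Dwork, Hu and Shao (2025). How many domains suffice for domain generalization? arXiv:2506.16704.
- Gulrajani and Lopez-Paz (2021). In search of lost domain generalization. *ICLR*.
- Holovchak, Saengkyongam, Meinshausen and Shen (2025). Distributional instrumental variable method. arXiv:2502.07641.
- Juditsky and Nemirovski (2009). Nonparametric estimation by convex programming. *Ann. Statist.*
- Krueger et al. (2021). Out-of-distribution generalization via risk extrapolation. *ICML*.
- Montagna and Locatello (2026). Causal learning with the invariance principle. arXiv:2605.13589.
- Peters, Bühlmann and Meinshausen (2016). Causal inference by using invariant prediction. *JRSS B*.
- Polyanskiy and Wu (2019). Dualizing Le Cam's method for functional estimation. arXiv:1902.05616.
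- Rosenfeld, Ravikumar and Risteski (2021). The risks of invariant risk minimization. *ICLR*.
- Rothenhäusler, Bühlmann and Meinshausen (2019). Causal Dantzig. *Ann. Statist.*
- Schmeisser and Stenger (2007). Sinc approximation with a Gaussian multiplier. *Sampl. Theory Signal Image Process.*
- Subbaswamy, Schulam and Saria (2019). Preventing failures due to dataset shift. *AISTATS*.
- Torgovitsky (2015). Identification of nonseparable models using instruments with small support. *Econometrica*.
- van der Vaart and Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
- Wang, Hu, Bühlmann and Guo (2024). Causal invariance learning via efficient nonconvex optimization. arXiv:2412.11850.
- Wang, Wu and Zhang (2024). Lost domain generalization is a natural consequence of lack of training domains. *AAAI*.
- Zheng and Teng (2026). Distribution shift is key to learning invariant prediction. *AAAI*.

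## Appendix

### A.1 Lemmas

We use two standard facts.

**(F1)** Let $\mathcal F$ be a $\{0,1\}$-valued class of VC dimension at most $D$. For fixed points $x_i$, reals $t_i$ and independent uniform signs $\sigma_i$,

$$
\mathbb E\sup_{f\in\mathcal F}\Big|\sum_i\sigma_it_if(x_i)\Big|\le C\Big(D\sum_it_i^2\Big)^{1/2}.
$$

This is Dudley's bound combined with the VC covering bound for the measure with masses proportional to $t_i^2$ (van der Vaart and Wellner 1996, Corollary 2.2.8 and Theorem 2.6.4).

**(F2)** For distinct positive $\beta,s_1,\dots,s_E$,

$$
\min_\alpha\Big\|e^{-\beta r}-\sum_j\alpha_je^{-s_jr}\Big\|_{L^2(0,\infty)}=\frac1{\sqrt{2\beta}}\prod_j\frac{|s_j-\beta|}{s_j+\beta}.
$$

This is the Müntz distance formula (Borwein and Erdélyi 1995, Section 4.2) after the substitution $x=e^{-r}$.

Under Assumption 3, put $\lambda_j=b/c_j$ and $R=|\zeta|^2/(2b)$. Then $R$ has density $r^{k/2-1}e^{-r}/\Gamma(k/2)$, and

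$$
w_j(\zeta)=\lambda_j^{k/2}e^{-\lambda_jR},\qquad \bar w_j=\Big(\frac{\lambda_j}{1+\lambda_j}\Big)^{k/2}.
$$

With $\alpha_j=a_j\lambda_j^{k/2}$, the program (2) becomes

$$
\Delta=\min_\alpha\Bigg\{\mathbb E\Big|1-\sum_j\alpha_je^{-\lambda_jR}\Big|+\Big(D\sum_j\frac{\alpha_j^2}{n_j(\lambda_j(1+\lambda_j))^{k/2}}\Big)^{1/2}\Bigg\}.\tag{3}
$$

**Lemma 1 (Duality).** *$\Delta$ is the maximum of $\mathbb E\,t(\zeta)$ over measurable $t:\mathbb R^k\to[-1,1]$ such that*

$$
\sum_j\frac{n_j}{D\bar w_j}\big(\mathbb E[t(\zeta)w_j(\zeta)]\big)^2\le1.\tag{4}
$$

**Lemma 2 (A window with a hidden confounder).** *Let $H\sim\mathcal N(0,2bI_k)$ be independent of $\xi$. Put $Z=H+\xi$ and $Q=[0,\sqrt b]^k$. The formula*

$$
\mathbb P(J=1\mid Z,H)=\Big(\frac\pi9\Big)^{k/2}\mathbf 1_Q(Z)\exp\Big(\frac{|H|^2}{4b}-\frac{|Z-H|^2}{2b}\Big)
$$

*defines a variable $J\in\{0,1\}$, and the window $\{J=1\}$ satisfies Assumption 2 for $M\ge6^k$. Moreover, $P_j(J=1)=6^{-k}\bar w_j$. Given $J=1$, the variable $Z$ is uniform on $Q$ and independent of $\xi$. The conditional law of $\xi$ is that of $\zeta$ under $P^*$, and that of $\zeta$ reweighted by $w_j/\bar w_j$ in domain $j$.*

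**Lemma 3 (Analytic lower bounds).** *Let Assumption 3 hold. Let $F$ be analytic on $\operatorname{Re}s>0$, real on the positive axis, and bounded by $1$ in modulus. If $\sum_jn_jF(1+\lambda_j)^2\le4D$, then $\Delta\ge\kappa|F(1)|$, where $\kappa>0$ depends only on $k$.*

**Lemma 4 (Extrapolation in a strip).** *Let $0<\varphi<\pi/2$ and $W\ge2$. For $j\ge1$, put*

$$
z_j=\Big(j-\frac12\Big)\frac\pi W,\qquad \alpha_j=(-1)^{j-1}\frac{2z_j\cosh(W\varphi)\,e^{-z_j^2-\varphi^2}}{W(z_j^2+\varphi^2)}.
$$

*Let $E$ be the number of $j$ with $z_j\le\sqrt{2W}$, so that $E\le W^{3/2}$. Every even entire function $\Psi$ with $|\Psi|\le1$ on $|\operatorname{Im}z|\le\pi/2$ satisfies*

$$
\Big|\Psi(i\varphi)-\sum_{j\le E}\alpha_j\Psi(z_j)\Big|\le Ce^{-W(\pi/2-\varphi)}.
$$

*Also $\sum_j|\alpha_j|\le Ce^{W\varphi}$. The constant $C$ is uniform for $\varphi$ in compact subsets of $(0,\pi/2)$.*

### A.2 Proofs

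**Proof of Proposition 1.** Given $X\in\Omega$, the pair $(U,\xi)$ has density proportional to $\mathbf 1\{X\in\Omega\}e^{-|\xi|^2/(2c)}$ with respect to $\mathbb P_U\otimes\mathrm{Leb}$. Since $0<v<\infty$, dominated convergence gives the first claim.

For fixed $U$, the map $\xi\mapsto Z$ is a composition of $k$ shears. Each adds to one coordinate a function of the others, and so preserves Lebesgue measure by Fubini's theorem. Hence $(U,Z)$ also has the measure $\mathbb P_U\otimes\mathrm{Leb}$. Restricting to $\{X\in\Omega\}$ does not change conditional laws given $X$. The two cases follow because $X$ is equivalent to $(S,Z)$ in the first and to $Z$ in the second. ∎

**Proof of Theorem 1.** *Upper bound.* Let $p_h(\xi)=\mathbb P_U(X\in\Omega,\ h(X)\ne Y)$, so that $0\le p_h\le p$. Put $\psi=\sum_ja_jw_j$, $L^*(h)=P^*(h(X)\ne Y)$ and $v_0=v(2\pi b)^{-k/2}\ge1/M$. Then

$$
\big|\mathbb E\hat L_a(h)-v_0L^*(h)\big|=(2\pi b)^{-k/2}\Big|\int p_h(\psi-1)\Big|\le M\,\mathbb E|1-\psi(\zeta)|.\tag{5}
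$$

Assumption 2 also gives $P_j(X\in\Omega)\le M\bar w_j$. Apply symmetrization, then (F1) with coefficients $(a_j/n_j)\mathbf 1\{X_i^j\in\Omega\}$, then Jensen's inequality. This yields

$$
\mathbb E\sup_h\big|\hat L_a(h)-\mathbb E\hat L_a(h)\big|\le C\Big(MD\sum_j\frac{a_j^2\bar w_j}{n_j}\Big)^{1/2}.
$$

Since $v_0\operatorname{err}(\hat h)\le2\sup_h|\hat L_a(h)-v_0L^*(h)|$, part 1 follows.

*The hard models.* Take a maximizer $t$ from Lemma 1, so that $\mathbb E\,t(\zeta)=\Delta\le1$. Take $(H,Z,J)$ from Lemma 2. Let $S$ be uniform on $\{1,\dots,D\}$, and let $Y\in\{-1,1\}$ have mean $\Delta/8$. These two variables are independent of each other and of $(H,Z,J)$.

For $\tau\in\{0,1\}^D$, generate a feature $B\in\{-1,1\}$ with

$$
\mathbb E[B\mid S,Y,Z,H,J]=\frac Y4\big(\Delta-\tau_SJ\,t(Z-H)\big)\in\Big[-\frac12,\frac12\Big].
$$

Set $X=(S,Z,J,B)$ and $\Omega=\{J=1\}$. Both assumptions hold, with $U$ consisting of $S,Y,H$ and two independent uniform variables that generate $J$ and $B$.

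By Lemma 2, $\mathbb E^*[B\mid S,Y,Z]=Y\Delta(1-\tau_S)/4$. Thus $P^*(Y\mid X)$ is the law of $Y$ given $\Phi=(S,(1-\tau_S)B)$. The joint law of $(\Phi,Y)$ does not depend on the noise law, as claimed in Remark (a). Furthermore,

$$
\mathbb E^*\big[Y\mathbf 1\{B=\pm1\}\mid S,Z\big]=\frac\Delta{16}\pm\frac\Delta8(1-\tau_S).
$$

So the Bayes classifier $h_\tau$ outputs $B$ when $\tau_S=0$ and $+1$ when $\tau_S=1$. Let $\mathcal H=\{h_\tau\}$, which has VC dimension $D$.

For any classifier $h$, let $\hat\tau_i$ be the fraction of $z\in Q$ with $h(i,z,1,-1)=1$. The last display gives

$$
\operatorname{err}(h)\ge\frac\Delta{16D}\sum_{i=1}^D|\hat\tau_i-\tau_i|.\tag{6}
$$

*Indistinguishability.* Put $t_j=\mathbb E[t(\zeta)w_j(\zeta)]/\bar w_j$. In domain $j$, flipping $\tau_i$ changes only the conditional law of $B$ on $\{S=i,J=1\}$. Its mean given the other observed variables changes by $|t_j|/4$.

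Two laws on $\{-1,1\}$ with means $\mu,\mu'\in[-\frac12,\frac12]$ have KL divergence at most $\frac43(\mu-\mu')^2$, by the $\chi^2$ bound. By (4), the KL divergence between the two laws of the whole sample is therefore at most

$$
\sum_jn_j\,\frac{6^{-k}\bar w_j}D\cdot\frac{t_j^2}{12}\le\frac1{72}.
$$

By Pinsker's inequality their total variation distance is at most $1/12$. For uniformly random $\tau$, it follows that $\mathbb E|\hat\tau_i-\tau_i|\ge\frac12(1-\frac1{12})$. By (6), the average error is at least $11\Delta/384\ge\Delta/35$. ∎

**Proof of Proposition 2.** Rescale $a$ so that the $\alpha_j=a_j\lambda_j^{k/2}$ sum to one. By Bernoulli's inequality,

$$
\mathbb E\Big|1-\sum_j\alpha_je^{-\lambda_jR}\Big|=\sum_j\alpha_j\big(1-(1+\lambda_j)^{-k/2}\big)\le\frac k2\sum_j\alpha_j\frac b{b+c_j}.
$$

The upper bound now follows from (5).

For the lower bound, use Lemma 2 with $t(\xi)=e^{-|\xi|^2/(2b)}-2^{-k/2}$. Then $\mathbb E\,t(\zeta)=0$, while

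$$
t_j=\Big(\frac{1+\lambda_j}{2+\lambda_j}\Big)^{k/2}-2^{-k/2}\ge2^{-k/2}\frac{\lambda_j}{2+\lambda_j}\ge\delta:=2^{-k/2-1}\frac b{b+\max_ic_i}.
$$

Let $Y$ be independent of $(H,Z,J)$ with mean $\delta/2$, and let $B\in\{-1,1\}$ have conditional mean $YJ\,t(\xi)$. Set $X=(Z,J,B)$. Compare the constant classifier $+1$ with the one that outputs $B$ in the window and $+1$ outside it.

Conditionally on the window, their risks in domain $j$ are $\frac12-\frac\delta4$ and $\frac12-\frac{t_j}2\le\frac12-\frac\delta2$. The second is strictly better in every training domain, so ordinary ERM selects it. Under $P^*$ its risk is $\frac12$, and its error is $\delta/4$. ∎

**Proof of Theorem 2.** For the lower bound, apply Lemma 3 to

$$
F(s)=\prod_j\frac{1+\lambda_j-s}{1+\lambda_j+s}.
$$

This function is bounded by $1$ on the right half-plane, vanishes at every $1+\lambda_j$, and has $F(1)=e^{-A}$. Hence $\Delta\ge\kappa e^{-A}$ for all sample sizes.

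For the upper bound, put $\eta=1/(2+A)$ and $\beta=1-\eta\ge\frac12$. By (F2) with $s_j=\beta+\lambda_j$, some $\psi(r)=\sum_j\alpha_je^{-\lambda_jr}$ satisfies

$$
\|(1-\psi)e^{-\beta r}\|_2\le\prod_j\Big(1+\frac{2\beta c_j}b\Big)^{-1}\le e^{-\beta A}\le e^{1-A}.
$$

The middle step uses $1+\beta x\ge(1+x)^\beta$. By the Cauchy–Schwarz inequality,

$$
\Delta_\infty\le\mathbb E|1-\psi(R)|\le e^{1-A}\frac{\|r^{k/2-1}e^{-\eta r}\|_2}{\Gamma(k/2)}=e^{1-A}\frac{\sqrt{\Gamma(k-1)}}{\Gamma(k/2)}(2\eta)^{-(k-1)/2}.\qquad∎
$$

**Proof of Theorem 3.** Put $\lambda=b/c$, $W=\frac1\pi\log(n/D)\ge2$ and $\varphi_0=\arccos\frac1{1+\lambda}$. Then

$$
e^{-\pi W/2}=\sqrt{D/n},\qquad e^{-W(\pi/2-\varphi_0)}=(D/n)^\theta.
$$

*Lower bound.* The map $z\mapsto(1+\lambda)\cosh z$ sends the strip $|\operatorname{Im}z|<\pi/2$ onto the right half-plane, and identifies only $z$ with $-z$. Since cosine is even, the formula

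$$
F\big((1+\lambda)\cosh z\big)=\frac{\cos(Wz)}{\cosh(\pi W/2)}
$$

defines an analytic function on that half-plane; the singularity at the branch value $1+\lambda$ is removable. It is bounded by $1$ and real on the positive axis.

Each $1+\lambda_j\ge1+\lambda$ comes from a real $z$, so $|F(1+\lambda_j)|\le2\sqrt{D/n}$. Thus Lemma 3 applies. The point $s=1$ comes from $z=i\varphi_0$, so

$$
F(1)=\frac{\cosh(W\varphi_0)}{\cosh(\pi W/2)}\ge\frac12(D/n)^\theta.
$$

*Upper bound.* Put $\beta=1-1/W$ and $\varphi=\arccos\frac\beta{\beta+\lambda}$. Then $\varphi$ lies in a compact subset of $(0,\pi/2)$ that depends only on $\lambda$, and $|\varphi-\varphi_0|\le C/W$. With $z_j,\alpha_j,E$ from Lemma 4, choose

$$
\lambda_j=(\beta+\lambda)\cosh z_j-\beta,\qquad c_j=b/\lambda_j\le c,\qquad n_j=\lfloor n/E\rfloor\ge\frac n{2E}.
$$

For each $r\ge0$, apply Lemma 4 to $\Psi(z)=\exp(-r(\beta+\lambda)\cosh z)$. It is bounded by $1$ on the strip, because $\operatorname{Re}\cosh z\ge0$ there. We obtain

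$$
\Big|1-\sum_j\alpha_je^{-\lambda_jr}\Big|\le Ce^{-W(\pi/2-\varphi)}e^{\beta r}.
$$

Since $\mathbb Ee^{\beta R}=W^{k/2}$, the first term of (3) is at most $CW^{k/2}(D/n)^\theta$. Since $\lambda_j\ge\lambda$, the second is at most $C\sqrt{ED/n}\,e^{W\varphi}\le CW^{3/4}(D/n)^\theta$. As $k\ge2$, part 2 follows. ∎

**Proof of Theorem 4.** Extend $P^*$ to include $\xi$, and here write $R=|\xi|^2/(2b)$. The density $p/v$ of $\xi$ is at most $M^2$ times that of $\zeta$, so $\mathbb E^*e^{R/2}\le M^22^{k/2}$.

Put $\rho=4/K$. For complex $|\lambda|\le\rho$, convexity gives

$$
\mathbb E^*|e^{-\lambda R}-1|\le\mathbb E^*(e^{\rho R}-1)\le2\rho\,\mathbb E^*e^{R/2}\le\frac1{10}.
$$

Let $L(\lambda)=\mathbb E^*e^{-\lambda R}$. The functions

$$
u(\lambda)=\lambda L(\lambda)^{2/k},\qquad f(\lambda)=\frac{\mathbb E^*[\mathbf 1_Te^{-\lambda R}]}{L(\lambda)}
$$

are analytic near this disc. On the disc they satisfy $|u(\lambda)-\lambda|\le|\lambda|/4$ and $|f|\le11/9$.

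By Rouché's theorem, for $|w|<3\rho/4$ the equation $u(\lambda)=w$ has exactly one root in $|\lambda|<\rho$, counted with multiplicity. That root $\lambda(w)$ is therefore analytic in $w$. Put $F(w)=f(\lambda(w))$, so that $F(0)=P^*(T)$.

We have

$$
P_j(X\in\Omega)=v(2\pi c_j)^{-k/2}L(\lambda_j),\qquad P_j(T\mid X\in\Omega)=f(\lambda_j).
$$

Thus $u_j$ is a common multiple of $u(\lambda_j)$. The weights are unchanged by scaling, so we may take $u_j=u(\lambda_j)$. Then $0<u_j\le\lambda_j\le\rho/4$. The $u_j$ are distinct by uniqueness of the root, and $F(u_j)=f(\lambda_j)$. Hermite's formula for the interpolation error gives

$$
F(0)-\sum_j\alpha_jF(u_j)=\frac1{2\pi i}\oint_{|w|=\rho/2}\frac{F(w)}w\prod_j\frac{u_j}{u_j-w}\,dw.
$$

The modulus of the right side is at most $\frac{11}9\prod_j(4\lambda_j/\rho)\le2\prod_j(Kb/c_j)$. ∎

**Proof of Corollary 1.** The series $\sum_j\log(1+2c_j/b)$ diverges exactly when $\sum_jc_j$ does. The first claim follows from Theorems 1 and 2. The second follows from Proposition 2, with all weight on the largest level for sufficiency. ∎

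**Proof of Lemma 1.** Put $\sigma_j=(D\bar w_j/n_j)^{1/2}$. Equip $L^1(\mathcal N(0,bI))\times\mathbb R^E$ with the norm $\|f\|_1+|y|$. Then $\Delta$ is the distance from $(1,0)$ to the finite-dimensional subspace of pairs $(\sum_ja_jw_j,\ (a_j\sigma_j)_j)$.

By the Hahn–Banach theorem, this distance is the maximum of $\mathbb E\,t$ over pairs $(t,y)$ with $\|t\|_\infty\le1$, $|y|\le1$ and $\mathbb E[tw_j]+\sigma_jy_j=0$ for all $j$. Eliminating $y$ gives (4). ∎

**Proof of Lemma 2.** Since $|H|^2\le2|Z|^2+2|Z-H|^2$, the exponent is at most $|Z|^2/(2b)\le k/2$ on $Q$. As $\pi e<9$, the formula is a probability. Multiplying it by the density of $H$ at $z-\xi$ gives

$$
\mathbb P(J=1,\ Z\in dz\mid\xi)=6^{-k}e^{-|\xi|^2/(2b)}\cdot b^{-k/2}\mathbf 1_Q(z)\,dz.
$$

All the claims follow by integrating against $d\xi$ or $q_j(\xi)\,d\xi$. ∎

**Proof of Lemma 3.** For $x>0$, define

$$
g(r)=\frac1{2\pi}\int_{\mathbb R}e^{(x+iy)r}\frac{F(x+iy)}{(1+x+iy)^2}\,dy.
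$$

This function is real, and by Cauchy's theorem it does not depend on $x$. It satisfies $|g(r)|\le e^{xr}/2$. Letting $x\to0$ gives $|g|\le\frac12$, and letting $x\to\infty$ gives $g(r)=0$ for $r<0$. By Fourier inversion, its Laplace transform is $F(s)/(1+s)^2$.

Put $t(r)=r^{1-k/2}g(r-1)$ for $r\ge1$, and $t(r)=0$ otherwise. Since $k\ge2$, we have $|t|\le1$. For $\lambda\ge0$ and $s=1+\lambda$,

$$
\mathbb E\big[t(R)e^{-\lambda R}\big]=\frac{e^{-s}F(s)}{\Gamma(k/2)(1+s)^2}.
$$

With $s_j=1+\lambda_j$, the left side of (4) for the function $t(R)$ is at most

$$
\frac1{\Gamma(k/2)^2}\sum_j\frac{n_j}D\,s_j^ke^{-2s_j}F(s_j)^2\le C_k,
$$

where $C_k\ge1$ depends only on $k$. Hence $\pm t/\sqrt{C_k}$ are feasible in Lemma 1. The case $\lambda=0$ of the formula above gives $\Delta\ge\kappa|F(1)|$. ∎

**Proof of Lemma 4.** Integrate

$$
\frac{\Psi(z)\,e^{-z^2-\varphi^2}\cosh(W\varphi)}{(z-i\varphi)\cos(Wz)}
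$$

around the rectangle $|\operatorname{Im}z|\le\pi/2$, $|\operatorname{Re}z|\le N\pi/W$, and let the integer $N$ tend to infinity. The residue at $i\varphi$ is $\Psi(i\varphi)$. Since $\Psi$ is even, the residues at $\pm z_j$ sum to $-\alpha_j\Psi(z_j)$.

On the vertical sides $|\cos(Wz)|\ge1$, so the Gaussian factor sends their contribution to zero. On the horizontal sides,

$$
|\cos(Wz)|\ge\sinh\frac{\pi W}2,\qquad|z-i\varphi|\ge\frac\pi2-\varphi,\qquad|e^{-z^2}|=e^{\pi^2/4-(\operatorname{Re}z)^2}.
$$

Therefore $|\Psi(i\varphi)-\sum_{j\ge1}\alpha_j\Psi(z_j)|\le Ce^{-W(\pi/2-\varphi)}$.

Finally, $|\alpha_j|\le e^{W\varphi}e^{-z_j^2}/(W\varphi)$, and the nodes have spacing $\pi/W$. Comparison with an integral gives $\sum_j|\alpha_j|\le Ce^{W\varphi}$ and $\sum_{j>E}|\alpha_j|\le Ce^{W\varphi-2W}$. Since $2>\pi/2$, dropping the terms with $j>E$ preserves the bound. ∎
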